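# Last-Iterate Guarantees and Tight Acceleration for Generalized Primal Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Primal Averaging (GPA) wraps a base optimizer using two constant interpolation parameters $\mu_x$ and $\mu_y$. Its known guarantee concerns a uniform average that the method does not return, and it carries an initialization penalty of order $\mu_x/((1-\mu_x)T)$. We prove an online-to-batch conversion for the last iterate of GPA, valid for every base optimizer, and determine exactly which schedules admit it for all $\mu_y$. An explicit schedule makes the penalty exponentially small in the warmup length, and this decay is optimal. With SGD as the base optimizer, GPA then attains the minimax rate for Lipschitz problems, including the leading constant, after a delay that does not depend on $T$. On smooth problems with $\mu_y\le\mu_x$, GPA multiplies the effective smoothness constant by $1-\mu_y$. Tuning the two parameters gives the rate $\mathcal O(LD^2\log T/T^2+\sigma D/\sqrt T)$. We show that no choice of parameters and stable learning rates removes the logarithm.

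## 1 Introduction

Large training runs often combine a base optimizer, a learning rate schedule and a moving average of the weights. Generalized Primal Averaging (Defazio et al., 2025) brings these together. It keeps an exponential moving average of the iterates and evaluates gradients between that average and the current iterate. Nesterov momentum, heavy-ball momentum and plain weight averaging are special cases, and the method speeds up AdamW in language model pre-training.

The theory explains only part of this. The main theorem of Defazio et al. (2025) bounds the loss at a uniform average of the moving averages, although the algorithm returns the last one. The bound has a positive term that grows with the averaging window. It also has negative Bregman terms, which suggest a gain over the base optimizer, but no faster rate is derived from them.

In this paper we address all three points by matching the schedule to the moving average. Our contributions are the following.

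- We prove a *last-iterate conversion* for GPA with an arbitrary base optimizer, keeping all the Bregman terms (Theorem 1). Its condition on the schedule is necessary as well as sufficient (Proposition 1).
- We give a closed-form schedule whose $\tau$ warmup steps *multiply the initialization penalty by about $\mu_x^\tau$* (Theorem 2). After a short warmup, the error is at most the regret divided by $T-\tau$, with no additional term (Corollary 1).
- We prove that GPA *accelerates plain SGD* in the regime $\mu_y\le\mu_x$ used in practice, down to the rate $\log T/T^2$ (Corollary 2).
- We prove a *matching lower bound* for all $\mu_x,\mu_y$ and all stable learning rate sequences, monotone or not (Theorem 3).

## 2 Background

We minimize a convex function $F:\mathbb R^n\to\mathbb R$ with a minimizer $x_*$. Write $F_*=F(x_*)$ and $\Delta=F(x_1)-F_*$, and let $\|x_1-x_*\|\le D$.

At step $t$, an oracle queried at $y_t$ returns $g_t$. Its conditional mean is a subgradient, denoted $\nabla F(y_t)$. At other points, $\nabla F$ denotes any subgradient. We write $B_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle\ge0$.

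### 2.1 GPA and the Limits of its Guarantee

A base optimizer produces points $u_1,u_2,\dots$, where $u_t$ depends only on $g_1,\dots,g_{t-1}$. GPA uses the increments of this sequence as search directions. Given $x_1=z_1=u_1$, parameters $\mu_x\in[0,1)$ and $\mu_y\in[0,1]$, and a schedule $\eta_t>0$, it computes

$$
\begin{aligned}
y_t&=\mu_yx_t+(1-\mu_y)z_t,\\
z_{t+1}&=z_t+\eta_t(u_{t+1}-u_t),\\
x_{t+1}&=\mu_xx_t+(1-\mu_x)z_{t+1},
\end{aligned}\tag{1}
$$

and returns $x_T$. We call $M=1/(1-\mu_x)$ the *window* and put $m=M-1=\mu_x/(1-\mu_x)$. Let $\mathcal B_1=0$ and, for $t\ge2$,

$$
\mathcal B_t=\frac{B_F(y_t,x_t)+\mu_yB_F(x_t,y_t)}{1-\mu_y}+m\,B_F(x_{t-1},x_t).
$$

The fraction is read as zero when $\mu_y=1$. Theorem 1 of Defazio et al. (2025) states that, for $\mu_y<1$, the average $\bar x_T=\frac1T\sum_tx_t$ satisfies

$$
\mathbb E[F(\bar x_T)-F_*]\le\frac1T\,\mathbb E\sum_{t=1}^T\big[\langle\nabla F(y_t),z_t-x_*\rangle-\mathcal B_t\big]+\frac mT\Delta.\tag{2}
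$$

When $\eta\equiv1$ we have $z_t=u_t$, so the inner products sum to the regret of the base optimizer. For SGD with $\mathbb E\|g_t\|^2\le G^2$, this gives $DG/\sqrt T+m\Delta/T$. The second term can dominate as soon as $m>\sqrt T$.

### 2.2 Last-Iterate Conversions

Two earlier conversions are closest to ours. The first is the Schedule-Free theorem (Defazio et al., 2024), which extends the anytime conversion of Cutkosky (2019). It applies to (1) with $\eta\equiv1$ and bounds $F(x_T)-F_*$ by an exponentially weighted regret. Only about $M$ gradients carry weight, so its worst-case bound stays at least of order $DG/\sqrt M$ however large $T$ is.

The second is the linear decay conversion of Defazio et al. (2023), which builds on the moving comparator of Zamani and Glineur (2023). It gives the optimal last-iterate bound, but covers only $\mu_x=0$. For deterministic subgradient methods, Zoll and Grimmer (2026) characterize the methods that are exactly minimax optimal. Table 1 compares the bounds available for GPA.

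| Analysis | Iterate | Bound with SGD as base optimizer |
|---|---|---|
| Defazio et al. (2025) | average | $DG/\sqrt T+m\Delta/T$ |
| Defazio et al. (2024), exponential weights | last | order $DG/\sqrt M$ at best |
| Defazio et al. (2023), $\mu_x=0$ only | last | $DG/\sqrt T$ |
| **Corollary 1(b)** | last | $DG/\sqrt{T-\lceil M\ln(3M/2)\rceil}$ |
| **Corollary 1(c)**, with bias correction | last | $DG/\sqrt T$ |

*Table 1: Guarantees for GPA when $\mathbb E\|g_t\|^2\le G^2$.*

### 2.3 Constant Momentum and Acceleration

Li et al. (2022) show that SGD with constant momentum and polynomial step sizes can have last-iterate error $\Omega(\log T/\sqrt T)$. Tyurin et al. (2026, Table 85) report a logarithm-free guarantee for SGD with constant momentum, with a momentum-dependent cost and a suboptimal leading constant. Au and Block (2026) analyze a related method that pulls the iterates toward their moving average. Their convex bound concerns a uniform average and loses a factor that depends on the window.

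On smooth problems, Lan (2012) obtains $\mathcal O(LD^2/T^2+\sigma D/\sqrt T)$ with time-varying interpolation parameters. The accelerated analyses of Defazio et al. (2024) and Pethick et al. (2026) also vary these parameters, and they use optimistic base optimizers. They require $1-\mu_y\le(1-\mu_x)/10$, which excludes the usual GPA settings, as Pethick et al. point out. With plain gradient steps some restriction on $\mu_y$ is needed: $\mu_y=1$ is the heavy-ball method, which misses the rate $T^{-2}$ by a polynomial factor (Ma and Zhang, 2026).

## 3 Admissible Schedules for GPA

It costs nothing to let the averaging coefficient vary, so that $x_t=\beta_tx_{t-1}+(1-\beta_t)z_t$ with $\beta_t\in[0,1)$ and $\beta_1=0$. Put $m_t=\beta_t/(1-\beta_t)$, and use $m_t$ in place of $m$ in $\mathcal B_t$. Unless stated otherwise, *GPA* means $\beta_t=\mu_x$ for all $t\ge2$.

Fix $T\ge2$ and set $\eta_0=1$. Define

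$$
a_t=1/\eta_t,\qquad d_t=a_t-a_{t-1},\qquad c_t=(1+m_t)d_t-m_{t+1}d_{t+1}.
$$

We call the schedule **admissible** if

$$
d_t\ge0\quad(1\le t\le T-1)\qquad\text{and}\qquad c_t\ge0\quad(1\le t\le T-2).\tag{3}
$$

The first condition says that $\eta_t$ does not increase. The second limits how quickly its decay can steepen relative to the window.

Only a fraction $P_t$ of the step $z_{t+1}-z_t$ reaches $x_T$. This fraction and the associated *weights* are

$$
P_t=1-\prod_{s=t+1}^T\beta_s,\qquad w_t=\eta_{t-1}P_{t-1}-\eta_tP_t\quad(1\le t\le T).\tag{4}
$$

Here $P_0=1$ and $P_T=0$, so the weights sum to one. For an admissible schedule they are nonnegative, because $\eta_t$ and $P_t$ are nonincreasing.

**A closed-form schedule.** Split the horizon as $T=\tau+N$, with integers $\tau\ge0$ and $N\ge3M$. Set

$$
\begin{aligned}
\eta_t&=\Big(1-\frac mN\Big)\frac{T-t}{N\,(1-\mu_x^{T-t})}&&(\tau<t<T),\\
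\frac1{\eta_t}&=1+\mu_x^{\tau+1-t}\Big(\frac1{\eta_{\tau+1}}-1\Big)&&(1\le t\le\tau).
\end{aligned}\tag{5}
$$

The gradients passed to the base optimizer will be scaled by the numbers $\alpha_t=Nw_t$. For SGD this only changes the learning rate, so the algorithm is unmodified GPA. Apart from the first step, the overall learning rate warms up roughly geometrically and then decays almost linearly. It levels off near $M/N$ times its peak.

**Bias correction.** Normalizing the moving average as in Adam (Kingma and Ba, 2015) gives a variant that needs no warmup. We pair it with the following schedule:

$$
\beta_t=\mu_x\frac{1-\mu_x^{t-1}}{1-\mu_x^t},\qquad\eta_t=\frac{T-t}{T}\cdot\frac{1-\mu_x^T}{1-\mu_x^{T-t}}.\tag{6}
$$

**Degenerate cases.** At $\mu_x=0$, (6) is the base optimizer with linear decay. As $\mu_x\to1$, we get $\beta_t\to1-1/t$ and $\eta_t\to1$, which is Schedule-Free.

## 4 Convergence Theory

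We begin with the general conversion, which holds along every sample path. All proofs are in Appendix A.

**Theorem 1.** *Let $F$ be convex, let the schedule be admissible for the coefficients $\beta_t$, and let $u_1,\dots,u_T$ be arbitrary.*

*(a) For every $\mu_y\in[0,1]$,*

$$
F(x_T)-F_*\le w_1\Delta+\sum_{t=2}^Tw_t\Big[\langle\nabla F(y_t),u_t-x_*\rangle-\frac{\mathcal B_t}{\eta_{t-1}}\Big].
$$

*(b) If $F$ is $L$-smooth and $\mu_y\le\beta_t$ for all $t\ge2$, then also*

$$
F(x_T)-F_*\le w_1\Delta+\sum_{t=1}^{T-1}w_{t+1}\Big[\langle\nabla F(y_t),u_{t+1}-x_*\rangle+\frac{(1-\mu_y)L\eta_t}{2}\|u_{t+1}-u_t\|^2\Big].
$$

The next theorem is the counterpart of (2).

**Theorem 2.** *For GPA, the schedule (5) is admissible. The numbers $\alpha_t=Nw_t$ satisfy*

$$
\alpha_1\le\tfrac32M\mu_x^\tau,\qquad0\le\alpha_t\le1\quad(t\ge2),\qquad\alpha_t=1-\tfrac mN\quad(t\ge\tau+2).
$$

*For every $\mu_y\in[0,1]$ and every base optimizer,*

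$$
\mathbb E[F(x_T)-F_*]\le\frac1N\,\mathbb E\sum_{t=2}^T\alpha_t\big[\langle g_t,u_t-x_*\rangle-\mathcal B_t\big]+\frac{3M\mu_x^{\tau}}{2N}\Delta.
$$

**Corollary 1.** *Let $\mu_x\in[0,1)$ and $\mu_y\in[0,1]$, and let the base optimizer be arbitrary.*

*(a) With (5) and $\tau=0$,*

$$
\mathbb E[F(x_T)-F_*]\le\Big(1-\frac mT\Big)\frac1T\,\mathbb E\sum_{t=1}^T\big[\langle g_t,u_t-x_*\rangle-\mathcal B_t\big]+\frac mT\Delta.
$$

*(b) With (5) and $\tau\ge M\ln(3M/2)$, all $\alpha_t$ lie in $[0,1]$, and*

$$
\mathbb E[F(x_T)-F_*]\le\frac1{T-\tau}\,\mathbb E\sum_{t=1}^T\big[\langle\alpha_tg_t,u_t-x_*\rangle-\alpha_t\mathcal B_t\big].
$$

*If $\mathbb E\|g_t\|^2\le G^2$ and $u_{t+1}=u_t-\frac{D}{G\sqrt{T-\tau}}\alpha_tg_t$, the right side is at most $DG/\sqrt{T-\tau}$.*

*(c) For the bias-corrected method (6), the conclusions of (b) hold for every $T\ge2$ with $\tau=0$ and $\alpha_t\equiv1$.*

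**Remarks on Corollary 1:**

- Part (a) gives the last iterate a bound of the same form as (2). Part (b) removes the initialization term.
- Since $\alpha_t\le1$, a regret bound that holds for all bounded sequences applies unchanged to the inputs $\alpha_tg_t$.
- No deterministic method with $T-1$ subgradient queries can guarantee less than $DG/\sqrt T$ in all dimensions (Drori and Teboulle, 2016). So (b) has the optimal leading constant, and (c) is exactly minimax for every pair $(\mu_x,\mu_y)$.
- Defazio et al. (2025) use $\mu_x=0.9967$ and $T=36{,}622$ in their Llama-160M runs. For these values and $\Delta\le DG$, the bound from (2) is $2.58\,DG/\sqrt T$. Part (b) gives $1.03\,DG/\sqrt T$ with $\tau=1855$.

### 4.1 Acceleration over the Base Optimizer

Once the $1/T$ penalty is gone, faster rates become possible.

**Corollary 2.** *Let $F$ be convex and $L$-smooth, let $\mathbb E\|g_t-\nabla F(y_t)\|^2\le\sigma^2$, and let $\mu_y\le\mu_x$. Run GPA with the schedule (5), with $\tau\ge M\ln(3M^2/2)$, and with the SGD base optimizer*

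$$
u_{t+1}=u_t-\gamma\alpha_{t+1}g_t,\qquad1/\gamma=(1-\mu_y)L+\sigma\sqrt N/D.
$$

*Then*

$$
\mathbb E[F(x_T)-F_*]\le\frac{(1-\mu_y)LD^2}{T-\tau}+\frac{\sigma D}{\sqrt{T-\tau}}.
$$

*In particular, for $T\ge9$, the choice $\mu_x=\mu_y=1-4\ln T/T$ and $\tau=\lfloor T/2\rfloor$ gives*

$$
\mathbb E[F(x_T)-F_*]\le\frac{8LD^2\ln T}{T^2}+\frac{\sqrt2\,\sigma D}{\sqrt T}.
$$

The two parameters have separate roles in this bound: $\mu_y$ sets the speedup, and $\mu_x$ sets the length of the warmup.

### 4.2 Matching Lower Bounds

Our first converse concerns conversions that hold for arbitrary base optimizers.

**Proposition 1.** *Fix $T\ge2$, a positive schedule and a probability vector $p$. Suppose that, for both $\mu_y=0$ and $\mu_y=1$, GPA satisfies*

$$
F(x_T)-F_*\le p_1\Delta+\sum_{t=2}^Tp_t\langle\nabla F(y_t),u_t-x_*\rangle\tag{7}
$$

*for all convex $F:\mathbb R\to\mathbb R$, all minimizers $x_*$ and all sequences $u$. Then the schedule is admissible and $p=w$. Moreover, $p_1\ge M\mu_x^{t-1}p_t$ for $2\le t\le T$.*

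Our second converse concerns the algorithm itself, with exact gradient steps $z_{t+1}=z_t-\gamma_t\nabla F(y_t)$. Call a predetermined sequence $(\gamma_t)$ **stable** if

$$
0\le\gamma_t\le\frac4{(1-\mu_x\mu_y)L}\quad\text{for all }t.
$$

On $F(x)=Lx^2/2$, one step is a linear map of $(x_t,z_t)$ with trace $1+\mu_x-\gamma_tL(1-\mu_x\mu_y)$. Any larger learning rate therefore gives a map with spectral radius above one.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $T\ge2$, $L,D>0$, $\mu_x\in[0,1)$, $\mu_y\in[0,1]$ and all stable $(\gamma_t)$, some convex $L$-smooth $F:\mathbb R\to\mathbb R$ with $|x_1-x_*|=D$ has*

$$
F(x_T)-F_*\ge c\,LD^2\max\Big\{\frac{1-\mu_x\mu_y}{T},\ \frac{\ln T}{T^2}\Big\}.
$$

**Remarks on the lower bounds:**

- Theorem 2 has $w_{\tau+2}\ge2/(3N)$. By Proposition 1, any conversion (7) with that much weight at step $\tau+2$ has $p_1\ge2M\mu_x^{\tau+1}/(3N)$. Our penalty is thus optimal up to the factor $9/(4\mu_x)$.
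- Ordinary linear decay $\eta_t=1-t/T$ has $c_{T-2}<0$ when $\mu_x>1/3$ and $T\ge4$. It then admits no inequality (7) valid for all $\mu_y$.
- If $\mu_y\le\mu_x$, then $1-\mu_y\le1-\mu_x\mu_y\le2(1-\mu_y)$. So the learning rates of Corollary 2 are stable, and its noiseless term is tight whenever $\tau\le T/2$.
- The best worst-case noiseless rate of GPA with stable gradient steps is $\Theta(LD^2\log T/T^2)$. The base optimizer alone is the case $\mu_x=0$, where Theorem 3 gives $\Omega(LD^2/T)$.

## 5 Conclusion

With a schedule matched to its moving average, GPA transfers the regret bound of any base optimizer to the point it actually returns. The cost is a warmup of order $M\log M$ steps, and bias correction removes this cost. On smooth problems, constant interpolation parameters accelerate SGD to within one logarithmic factor of Nesterov's rate, and that factor is necessary for stable learning rates.

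Our results are limited to convex objectives and known horizons, and we have not tested the schedules empirically. We leave open whether occasional steps beyond the stability threshold can remove the logarithm.

## Appendix A: Proofs

We abbreviate $\mu=\mu_x$ and use $0^0=1$. Terms multiplied by $m_1=0$ are omitted.

### A.1 The Last-Iterate Conversion

The first lemma records the linear relations between the sequences. The last of them is a form of the known correspondence between averaging and schedules (Sandler et al., 2023; Defazio et al., 2023).

**Lemma 1.** *Let sequences in any vector space satisfy $u_1=z_1=x_1$, $z_{t+1}-z_t=\eta_t(u_{t+1}-u_t)$ and $x_t=\beta_tx_{t-1}+(1-\beta_t)z_t$. Then*

$$
z_t=(1+m_t)x_t-m_tx_{t-1},\qquad u_t=a_{t-1}z_t-\sum_{s<t}d_sz_s,\tag{8}
$$

$$
\sum_{s<t}d_sz_s=(1+m_{t-1})d_{t-1}x_{t-1}+\sum_{s\le t-2}c_sx_s\qquad(t\ge2),\tag{9}
$$

$$
x_T=z_1+\sum_{t<T}P_t(z_{t+1}-z_t)=\sum_{t=1}^Tw_tu_t.\tag{10}
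$$

*Proof.* The first identity in (8) rearranges the recursion for $x_t$. The second holds at $t=1$, and both sides have increments $a_t(z_{t+1}-z_t)$. Substituting the first identity into $\sum_{s<t}d_sz_s$ gives (9).

Unrolling the recursion gives $x_T=\sum_t(P_{t-1}-P_t)z_t$. Summation by parts yields the first equality in (10). Substituting $z_{t+1}-z_t=\eta_t(u_{t+1}-u_t)$ and summing by parts again yields the second. ∎

We now apply these identities to function values. Define

$$
\phi_t=(1+m_t)F(x_t)-m_tF(x_{t-1}),\qquad\psi_1=F(x_1),\qquad\psi_{t+1}=\psi_t+a_t(\phi_{t+1}-\phi_t).
$$

The scalar sequences $(\psi_t,\phi_t,F(x_t))$ satisfy the hypotheses of Lemma 1 in place of $(u_t,z_t,x_t)$. When $\beta_t\equiv0$, the next lemma reduces to the moving comparator argument of Zamani and Glineur (2023) and Defazio et al. (2023).

**Lemma 2.** *Let the schedule be admissible. For $2\le t\le T$, let $\ell_t\le F$ be an affine function and let $e_t\in\mathbb R$ satisfy $\phi_t\le\ell_t(z_t)+e_t$. Then*

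$$
F(x_T)-F_*\le w_1\Delta+\sum_{t=2}^Tw_t\big[\ell_t(u_t)-\ell_t(x_*)+a_{t-1}e_t\big].
$$

*Proof.* Fix $t\ge2$ and put $G_s=F(x_s)-\ell_t(x_s)\ge0$. Since $\ell_t$ is affine, the three sequences

$$
\psi_s-\ell_t(u_s),\qquad\phi_s-\ell_t(z_s),\qquad G_s,
$$

indexed by $s$, also satisfy the hypotheses of Lemma 1. By (8), (9) and admissibility,

$$
\psi_t-\ell_t(u_t)=a_{t-1}\big(\phi_t-\ell_t(z_t)\big)-(1+m_{t-1})d_{t-1}G_{t-1}-\sum_{s\le t-2}c_sG_s\le a_{t-1}e_t.
$$

By (10), $F(x_T)-F_*=\sum_tw_t(\psi_t-F_*)$. The claim follows from $w_t\ge0$ and $\ell_t(x_*)\le F_*$. ∎

**Proof of Theorem 1(a).** We use the one-step computation of Defazio et al. (2024, 2025). Let $\ell_t(v)=F(y_t)+\langle\nabla F(y_t),v-y_t\rangle$. Since $z_t-x_t=m_t(x_t-x_{t-1})$,

$$
\begin{aligned}
\phi_t&=F(x_t)+\langle\nabla F(x_t),z_t-x_t\rangle-m_tB_F(x_{t-1},x_t)\\
&=\ell_t(z_t)-B_F(y_t,x_t)-\langle\nabla F(y_t)-\nabla F(x_t),z_t-y_t\rangle-m_tB_F(x_{t-1},x_t).
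\end{aligned}
$$

If $\mu_y=1$, then $y_t=x_t$ and the two middle terms vanish. Otherwise $z_t-y_t=\frac{\mu_y}{1-\mu_y}(y_t-x_t)$, so the inner product equals $\frac{\mu_y}{1-\mu_y}[B_F(x_t,y_t)+B_F(y_t,x_t)]$. In both cases $\phi_t=\ell_t(z_t)-\mathcal B_t$. Apply Lemma 2 with $e_t=-\mathcal B_t$. ∎

**Proof of Theorem 1(b).** We adapt the one-step estimate of Lan (2012) to unequal parameters. This time let $\ell_{t+1}$ be the linearization of $F$ at $y_t$, and put $\hat x=\mu_yx_t+(1-\mu_y)z_{t+1}$. Then

$$
x_{t+1}=x_t+\frac{1-\beta_{t+1}}{1-\mu_y}(\hat x-x_t),
$$

and the coefficient lies in $(0,1]$. By convexity,

$$
\phi_{t+1}=F(x_t)+\frac{F(x_{t+1})-F(x_t)}{1-\beta_{t+1}}\le F(x_t)+\frac{F(\hat x)-F(x_t)}{1-\mu_y}.
$$

Next, $\hat x-y_t=(1-\mu_y)(z_{t+1}-z_t)$. Smoothness and $\ell_{t+1}(x_t)\le F(x_t)$ give

$$
F(\hat x)\le\mu_yF(x_t)+(1-\mu_y)\ell_{t+1}(z_{t+1})+\tfrac L2(1-\mu_y)^2\|z_{t+1}-z_t\|^2.
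$$

Hence $\phi_{t+1}\le\ell_{t+1}(z_{t+1})+\frac L2(1-\mu_y)\eta_t^2\|u_{t+1}-u_t\|^2$, and Lemma 2 applies. ∎

### A.2 The Explicit Schedules

For GPA we have $P_t=1-\mu^{T-t}$ for $t\ge1$. For $1\le t\le T-2$, define

$$
b_t=a_t-md_{t+1}=M(a_t-\mu a_{t+1}).
$$

Then $c_1=b_1-1$, and $c_t=b_t-b_{t-1}$ for $t\ge2$. So the second condition in (3) reads

$$
1\le b_1\le\dots\le b_{T-2}.\tag{11}
$$

The cumulative weights $S_t=w_1+\dots+w_t$ satisfy $S_T=1$ and

$$
S_t=1-\eta_tP_t=\frac{a_t-1+\mu^{T-t}}{a_t}\qquad(1\le t<T).\tag{12}
$$

**Lemma 3.** *For GPA with an admissible schedule, $S_t\ge\mu S_{t+1}$ for $1\le t<T$. Consequently $w_t\le S_t/M$ and $w_1\ge\mu^{t-1}S_t$ for $t\ge2$.*

*Proof.* For $t\le T-2$, the inequality $b_t\ge1$ says that $a_t-1\ge\mu(a_{t+1}-1)$. Combine this with $1\le a_t\le a_{t+1}$ in (12). For the last step, $S_{T-1}=1-(1-\mu)/a_{T-1}\ge\mu$. The two consequences follow from $w_t=S_t-S_{t-1}$ and $w_1=S_1$. ∎

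**Proof of Theorem 2.** Put $W=N^2/(N-m)$. For $\tau<t<T$, the schedule (5) gives

$$
a_t=W\int_\mu^1r^{T-t-1}\,dr,\qquad\text{and, if }t\le T-2,\qquad b_t=MW\int_\mu^1r^{T-t-2}(r-\mu)\,dr.
$$

Both expressions are nondecreasing in $t$. The second integrand is nonpositive on $[0,\mu]$, so

$$
b_{\tau+1}\ge MW\int_0^1r^{N-3}(r-\mu)\,dr=\frac{N^2(N-2-m)}{(N-m)(N-1)(N-2)}\ge1.
$$

For the last inequality, the numerator minus the denominator is $N(N-2-3m)+2m$, which is nonnegative because $N\ge3m+3$.

It follows that $a_{\tau+1}=b_{\tau+1}+md_{\tau+2}\ge1$. For $1\le t\le\tau$, (5) gives $a_t-1=\mu(a_{t+1}-1)$. Thus $b_t=1$ for these $t$, and $1\le a_1\le\dots\le a_{\tau+1}$. This proves (11) and $d_t\ge0$, so the schedule is admissible.

We turn to the weights. For $t>\tau$ we have $\eta_tP_t=(T-t)/W$. Hence $\alpha_t=N/W=1-m/N$ for $t\ge\tau+2$. Also $(N-1)/W\ge1-M/N\ge2/3$, which gives

$$
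S_{\tau+1}=1-\frac{N-1}{W}\le\frac MN,\qquad a_{\tau+1}\le\frac W{N-1}\le\frac32.
$$

For $2\le t\le\tau+1$, Lemma 3 yields $w_t\le S_{\tau+1}/M\le1/N$. Finally, $a_1-1=\mu^\tau(a_{\tau+1}-1)$, so (12) gives

$$
w_1=\mu^\tau\,\frac{a_{\tau+1}}{a_1}\,S_{\tau+1}\le\frac{3M\mu^\tau}{2N}.
$$

The error bound follows by taking expectations in Theorem 1(a), using $\eta_t\le1$ and $\mathcal B_t\ge0$. ∎

**Proof of Corollary 1.** Since $y_1=u_1=x_1$, we have $\Delta\le\mathbb E\langle g_1,u_1-x_*\rangle$.

(a) For $\tau=0$, we have $w_t=(1-m/T)/T$ for $t\ge2$. Therefore $w_1=m/T+(1-m/T)/T$. In Theorem 1(a), apply the bound on $\Delta$ to the second summand of $w_1$.

(b) Since $\mu^\tau\le e^{-\tau/M}\le2/(3M)$, we have $\alpha_1\le1$. In Theorem 1(a), apply the bound on $\Delta$ to all of $w_1\Delta$. For SGD with step $\gamma=D/(G\sqrt N)$, expand $\|u_{t+1}-x_*\|^2$ and sum over $t\le T$:

$$
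\mathbb E\sum_{t=1}^T\langle\alpha_tg_t,u_t-x_*\rangle\le\frac{D^2}{2\gamma}+\frac{\gamma G^2}2\sum_{t=1}^T\alpha_t^2\le DG\sqrt N.
$$

Here we used $\sum_t\alpha_t^2\le\sum_t\alpha_t=N$. The gradient $g_T$ appears only in the analysis.

(c) For (6), the product in (4) telescopes to give $P_t=(1-\mu^{T-t})/(1-\mu^T)$. Hence $\eta_tP_t=1-t/T$ and $w_t=1/T$. With $C=T/(1-\mu^T)$, we have $a_t=C\int_\mu^1r^{T-t-1}dr$ for all $0\le t<T$, including $t=0$. Also $1+m_t=(1-\mu^t)/(1-\mu)$, so $m_{t+1}=\mu(1+m_t)$. Therefore

$$
d_t=C\int_\mu^1r^{T-t-1}(1-r)\,dr\ge0,\qquad c_t=C(1+m_t)\int_\mu^1r^{T-t-2}(r-\mu)(1-r)\,dr\ge0.
$$

The schedule is admissible, and the argument for (b) applies with $N=T$. ∎

### A.3 Acceleration

**Proof of Corollary 2.** Let $L'=(1-\mu_y)L$ and $\rho=\sigma\sqrt N/D$, so that $1/\gamma=L'+\rho$. Write $\delta_t=u_{t+1}-u_t$ and $\xi_t=g_t-\nabla F(y_t)$. The SGD update gives

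$$
\alpha_{t+1}\langle g_t,u_{t+1}-x_*\rangle=\frac{\|u_t-x_*\|^2-\|u_{t+1}-x_*\|^2-\|\delta_t\|^2}{2\gamma}.
$$

Since $\alpha_{t+1}\eta_t\le1$, the $t$-th summand of Theorem 1(b), multiplied by $N$, is at most

$$
\frac{\|u_t-x_*\|^2-\|u_{t+1}-x_*\|^2}{2\gamma}-\alpha_{t+1}\langle\xi_t,u_t-x_*\rangle-\alpha_{t+1}\langle\xi_t,\delta_t\rangle-\frac\rho2\|\delta_t\|^2.
$$

The second term has mean zero. If $\sigma>0$, the last two terms sum to at most $\alpha_{t+1}^2\|\xi_t\|^2/(2\rho)$. If $\sigma=0$, they vanish. Summing and using $\sum_{t\ge2}\alpha_t^2\le N$, we obtain

$$
N\,\mathbb E[F(x_T)-F_*]\le\alpha_1\Delta+\frac{L'D^2}2+\sigma D\sqrt N.
$$

The assumption on $\tau$ gives $\alpha_1\le1/M\le1-\mu_y$. Since $\Delta\le LD^2/2$, the first claim follows.

For the second claim, $M=T/(4\ln T)\ge1$ and $N\ge T/2\ge3M$ when $T\ge9$. Moreover,

$$
M\ln(3M^2/2)=\tfrac T2-M\ln\big(\tfrac{32}3\ln^2T\big)\le\tfrac T2-1\le\tau.
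$$

So the first claim applies with $T-\tau\ge T/2$. ∎

### A.4 Necessity of Admissibility

**Proof of Proposition 1.** Fix a sequence $u$ and a sign $\epsilon\in\{-1,1\}$. Take $F(x)=\max\{\epsilon x,-K\}$ and $x_*=-\epsilon K$, with $K$ so large that $F$ is linear near every iterate. Then (7) reads $\epsilon x_T\le\epsilon\sum_tp_tu_t$. Thus $x_T=\sum_tp_tu_t$ for every $u$, and (10) forces $p=w$. In particular, $p_T=\eta_{T-1}(1-\mu)>0$.

The map from $(u_t)$ to $(y_t)$ is linear and triangular with nonzero diagonal. We may therefore prescribe $y_1,\dots,y_T$ freely and write $u_T=\sum_sk_sy_s$. By (8) and (9):

- if $\mu_y=0$, then $y=z$ and $k_s=-d_s$ for $s\le T-1$;
- if $\mu_y=1$, then $y=x$ and $k_s=-c_s$ for $s\le T-2$.

Suppose the schedule is not admissible. Then in one of these cases $k_s>0$ for some $s<T$. Take $F(x)=\frac12\min\{x,0\}^2$ and $x_*=0$. Prescribe $y_s=1$, $y_T=-\delta$, and $y_t=0$ for all other $t$.

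Now $\Delta=0$, and only the last gradient is nonzero. The right side of (7) equals $-\delta p_T(k_s-\delta k_T)$, which is negative for small $\delta>0$. The left side is nonnegative, a contradiction.

The final inequality of the proposition follows from Lemma 3. ∎

### A.5 Necessity of the Logarithm

A Huber function handles most parameters. The remaining case has $\mu$ so close to one that oscillations on a quadratic are only weakly damped. We must show that no schedule can cancel them at time $T$ for all curvatures at once.

We use a classical device from the spectral theory of strings and passive networks: positivity of the transfer matrix yields a bounded analytic function. We combine it with the following standard result (Ransford, 1995, Section 4.3).

**Two-constants theorem.** *Let $R$ be holomorphic in a Jordan domain and continuous on its closure, with $|R|\le1$. Let $I$ be a closed boundary arc with harmonic measure $\theta>0$ at an interior point $s_0$. Then $|R(s_0)|\le(\max_I|R|)^\theta$.*

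**Proof of Theorem 3.** By scaling, take $L=D=1$, $x_1=1$ and $x_*=0$. Put $\kappa=1-\mu\mu_y$, and note that $\kappa\ge1-\mu$ and $\kappa\ge1-\mu_y$.

*Step 1: Huber functions.* Let

$$
\Gamma=\frac{4T}\kappa\min\{1,T/M\},\qquad\delta=\tfrac12\min\{1,1/\Gamma\}.
$$

Let $F(x)=x^2/2$ for $|x|\le\delta$, and $F(x)=\delta|x|-\delta^2/2$ otherwise. We have $|F'|\le\delta$ and $P_t\le\min\{1,T/M\}$ for $t\ge1$. So (10) gives $x_T\ge1-\delta\Gamma\ge\frac12$, and

$$
F(x_T)\ge\frac\delta4=\frac18\min\Big\{1,\ \max\Big(\frac\kappa{4T},\frac{\kappa M}{4T^2}\Big)\Big\}.
$$

This proves the theorem if $\kappa\ge\ln T/(8T)$ or $\kappa M\ge\ln T$. Since $\kappa M\ge1$, it also proves it for $T<2^{15}$, with a smaller absolute constant. From now on assume

$$
T\ge2^{15},\qquad1-\mu\le\kappa<\frac{\ln T}{8T},\qquad k:=(1-\mu_y)M<\ln T.
$$

It suffices to find a quadratic with error at least a constant times $\ln T/T^2$. Note that $\mu^T\ge e^{-2T(1-\mu)}\ge T^{-1/4}$.

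*Step 2: The transfer matrix.* Put $h_t=(1-\mu)\gamma_t$. Stability gives $0\le h_t\le4$ and $h_tk\le4$. Let $F(x)=\omega^2x^2/2$ with $0<\omega\le1$, and let $v_t=(1-\mu)(z_t-x_t)$. Then $y_t=x_t+kv_t$, and one step of GPA is

$$
v'=v_t-h_t\omega^2(x_t+kv_t),\qquad x_{t+1}=x_t+v',\qquad v_{t+1}=\mu v'.
$$

With $s=i\omega$, this step multiplies the column vector $(x_t,v_t/s)$ by $VK_t$, where

$$
V=\begin{pmatrix}1&s\\0&\mu\end{pmatrix},\qquad K_t=\begin{pmatrix}1&0\\h_ts&1+h_tks^2\end{pmatrix}.
$$

Define the matrix polynomial $\Phi(s)=VK_{T-1}V\cdots K_1V$ for all $s\in\mathbb C$. The initial vector is $(1,0)$, which $V$ fixes. Hence $x_T=\Phi_{11}(i\omega)$.

Set $r=T^{-2/3}$ and $\varepsilon=1/(2Tr)$, so that $16Tr^2\le\frac12$. We work on the half-disc $\Omega=\{s:\operatorname{Re}s\ge0,\ |s|\le2r\}$, with the polynomials

$$
X=\Phi_{11}+\varepsilon\Phi_{12},\qquad Y=\Phi_{21}+\varepsilon\Phi_{22},\qquad H=X+Y.
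$$

*Step 3: On $\Omega$, we have $H\ne0$ and $|\Phi_{11}|\le|H|$.* Let $Q(x,q)=\operatorname{Re}(\bar xq)$ on $\mathbb C^2$. We claim that $\Phi(s)$ maps the set $\{Q>0\}$ into itself.

Let $Q(x,q)>0$ and $(\tilde x,\tilde q)=V(x,q)$. Then

$$
Q(\tilde x,\tilde q)=\mu Q(x,q)+\mu|q|^2\operatorname{Re}s\ge\mu Q(x,q)+|\tilde q|^2\operatorname{Re}s>0.
$$

Using $h_tk|s|^2\le\frac12$ and $|\operatorname{Im}(s^2)|\le2|s|\operatorname{Re}s$, we get

$$
\begin{aligned}
Q\big(K_t(\tilde x,\tilde q)\big)&=\operatorname{Re}\big[(1+h_tks^2)\,\overline{\tilde x}\,\tilde q\big]+h_t|\tilde x|^2\operatorname{Re}s\\
&\ge\tfrac\mu2Q(x,q)+\Big[\tfrac12|\tilde q|^2-2h_tk|s||\tilde x||\tilde q|+h_t|\tilde x|^2\Big]\operatorname{Re}s.
\end{aligned}
$$

The bracket is nonnegative because $h_tk^2|s|^2\le16r^2\ln T\le\frac12$. Thus $V$ and each $K_tV$ preserve $\{Q>0\}$, which proves the claim.

Apply the claim to $(1,\varepsilon)$. It gives $\operatorname{Re}(\bar XY)>0$, so $|H|>|X|$.

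We also have $\operatorname{Re}(\overline{\Phi_{12}}\,\Phi_{11})\ge0$. Otherwise $\zeta=-\Phi_{11}/\Phi_{12}$ would have positive real part, while the first coordinate of $\Phi(1,\zeta)^\top$ would vanish, contradicting the claim. Therefore $|X|\ge|\Phi_{11}|$.

*Step 4: At $s=r$, we have $H\le8\Phi_{11}$.* At this point all factors have nonnegative entries.

First multiply the row vector $(1,0)$ by the factors of $\Phi$ from left to right. Let $\varrho$ be the ratio of its second entry to its first. Each $V$ raises $\varrho$ by at most $r$, and each $K_t$ multiplies it by at most $1+4r^2$. Hence

$$
\Phi_{12}\le Tr(1+4r^2)^T\Phi_{11}\le2Tr\,\Phi_{11},
$$

and so $X\le2\Phi_{11}$.

Next apply the factors to the column vector $(1,\varepsilon)$ and follow the same ratio. After the first $V$, it is at most $\varepsilon\le3$. If it is at most $3$, then after $K_t$ it is at most $\varrho'=3+4r+12r^2$. After the following $V$, it is at most

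$$
\frac{\varrho'}{1+r\varrho'}\le\frac{\varrho'}{1+3r}\le3,
$$

because $r\le5/12$. By induction $Y\le3X$, and so $H\le8\Phi_{11}$.

*Step 5: For $r\le\omega\le2r$, we have $|H(i\omega)|^2\ge\mu^T/(Tr)$.* At $s=i\omega$, every factor has real diagonal entries and purely imaginary off-diagonal entries. Products keep this form. Write $\Phi_{12}=ib$ and $\Phi_{21}=ib'$ with $b,b'$ real. Then

$$
|H|^2=(\Phi_{11}+\varepsilon\Phi_{22})^2+(\varepsilon b+b')^2\ge4\varepsilon(\Phi_{11}\Phi_{22}+bb')=4\varepsilon\det\Phi.
$$

The claimed bound follows from

$$
\det\Phi=\mu^T\prod_{t<T}(1-h_tk\omega^2)\ge\mu^T(1-16Tr^2)\ge\mu^T/2.
$$

*Step 6: Conclusion.* By Step 3, $R=\Phi_{11}/H$ is a rational function with no poles on $\Omega$, and $|R|\le1$ there. By Step 4, $R(r)\ge1/8$.

Let $\theta>0$ be the harmonic measure at $r$ of the boundary segment $[ir,2ir]$. It is an absolute constant, by scale invariance. The two-constants theorem provides $\omega\in[r,2r]$ with $|R(i\omega)|\ge c_0:=8^{-1/\theta}$. The corresponding quadratic is $1$-smooth, and Step 5 gives

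$$
F(x_T)=\frac{\omega^2}2|R(i\omega)|^2|H(i\omega)|^2\ge\frac{c_0^2}2\cdot\frac{r\mu^T}{T}\ge\frac{c_0^2}2\,T^{-23/12}\ge\frac{c_0^2}{24}\cdot\frac{\ln T}{T^2}.
$$

This completes the proof. ∎
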